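# A Short Proof of the Treatment Bridge Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider proximal causal estimation, in which two proxy measurements stand in for an unobserved confounder. Meng et al. (2026) bounded the error in the treatment-bridge equation by a conditional mutual information. We give a short, self-contained proof of their theorem, with the same hypotheses, bridge and constant. It uses Bayes' rule, a one-line variance bound, one application of the Cauchy–Schwarz inequality and one elementary integral. No information inequality is quoted. The proof also shows that the Lipschitz and bounded-support assumptions can be replaced by a finite conditional variance. A binary example shows that no choice of bridge improves the constant.

## 1 INTRODUCTION

### 1.1 Proxies & Bridge Error

Inverse propensity weighting is unavailable when the propensity depends on an unobserved confounder $U$. Proximal methods work instead with a treatment control $Z$ and an outcome control $W$ (Miao et al., 2018). The missing weight is replaced by a *treatment bridge*, a function of $Z$ that solves an integral equation (Cui et al., 2024).

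The main theorem of Meng et al. (2026), their Theorem 5, says that this equation can be solved approximately when $W$ adds little information about $U$ beyond that in $Z$. Their proof compares two posterior laws of $U$ at each value of the proxies, by means of a quoted information inequality, and then averages. We show that a single calculation on the joint law can replace both the inequality and the averaging.

### 1.2 Contributions

- We prove the theorem directly from the definition of conditional mutual information. The entire proof is Appendix A.
- The same proof gives a variance bound that needs neither Lipschitz continuity nor bounded support. It also covers the outcome bridge.
- We check that the constant is optimal over all bridges.

### 1.3 Related Work

The only earlier proof of the theorem that we know is that of Meng et al. (2026), which adapts the outcome-bridge argument of Meng et al. (2025). We keep their choice of bridge and their Bayes identity, which we rederive. For discrete variables, the theorem also follows from that identity and an inequality of Tao (2006), in the sharp form due to Ahlswede (2007). That inequality contains the analytic difficulty, and we do not use it.

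Our tools are not new. Comparing a joint law with a decoupled one is standard (Xu and Raginsky, 2017). Combining Cauchy–Schwarz with an integral formula for relative entropy is a known route to Pinsker-type inequalities. Bolley and Villani (2005) use it for weighted versions, and Nishiyama (2019) and Nishiyama and Sason (2020) use it along mixtures to obtain bounds in terms of means and variances. These are the closest precedents for our calculation. Our observation is that the bridge problem supplies a mixture along which the relevant second moment is constant, so that this calculation yields the theorem itself. An unconditional relative of our variance bound appears in Liang et al. (2024, Theorem 7), where it is proved through the Donsker–Varadhan formula.

## 2 PROXIMAL SETTING

### 2.1 Assumptions

Let $A\in\{0,1\}$ be the treatment, $Y$ the outcome and $X$ the observed confounders. All variables take values in standard Borel spaces, and $U$ lies in a normed space. For the treatment bridge we need only two of the usual proximal assumptions:

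- $W\perp\!\!\!\perp (A,Z)\mid U,X$ *(conditional independence of the outcome control)*;
- $p(A=a|U,X)>0$ almost surely *(positivity)*.

Fix $a$, and fix $x$ outside the null set where these fail. Throughout, $\mathbb{E}$ denotes expectation **given $X=x$ and $A=a$**, and $P$ is the law of $(U,W,Z)$ under this conditioning.

### 2.2 Treatment Bridge

An exact treatment bridge satisfies $\mathbb{E}[q(Z,x,a)|W]=1/p(A=a|W,x)$. The average error of a candidate $q$ is

$$\Delta(q)=\mathbb{E}\left|\,\mathbb{E}[q(Z,x,a)|W]-\frac{1}{p(A=a|W,x)}\right|. \tag{1}$$

The candidate proposed by Meng et al. (2026) is the regression of the latent inverse propensity on $Z$:

$$q^*(Z,x,a)=\mathbb{E}[f(U)|Z],\qquad f(u)=\frac{1}{p(A=a|u,x)}. \tag{2}$$

### 2.3 Conditional Mutual Information

Let $P_0(du,dw,dz)=P(du,dz)\,P(dw|z)$, with expectation $\mathbb{E}_0$. Under $P_0$, the pair $(U,Z)$ keeps its law, and $W$ is redrawn from $Z$ alone. By definition,

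$$I(U;W|Z,x,a)=\mathbb{E}_0[L\log L],\qquad L=\frac{dP}{dP_0}. \tag{3}$$

Logarithms are natural and $0\log0=0$. When densities exist, $L$ is the familiar ratio $p(u,w|z,x,a)/[p(u|z,x,a)\,p(w|z,x,a)]$. If $P$ has no density with respect to $P_0$, the information is infinite. Bounds with infinite information are read as vacuous.

## 3 INFORMATION AND BRIDGE ERROR

### 3.1 Error of the Treatment Bridge

**Theorem 1 (Meng et al. (2026), Theorem 5)** *If $f$ is $C$-Lipschitz and $\|U\|\le R$ almost surely, then the bridge in (2) satisfies*

$$\Delta(q^*)\le CR\sqrt{2I(U;W|Z,x,a)}. \tag{4}$$

Appendix A contains the proof. It concerns the regression residual $g=q^*(Z,x,a)-f(U)$. Under $P$, the mean of $g$ given $W$ is the error in the bridge equation, and under $P_0$ that mean is zero. Since $g$ does not involve $W$, its second moment is the same under every mixture of $P_0$ and $P$. We apply Cauchy–Schwarz under the mixture and integrate over the mixing weight.

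The hypotheses involving $C$ and $R$ serve only to bound that second moment. This gives the following stronger statement (see Appendix B).

**Corollary 2** *Drop the Lipschitz and support hypotheses, and suppose only that $V=\mathbb{E}[\mathrm{Var}(f(U)|Z)]$ is finite. Then*

$$\Delta(q^*)\le\sqrt{2V\,I(U;W|Z,x,a)}. \tag{5}$$

*In particular, if $f$ is $C$-Lipschitz, then (4) holds with $R$ replaced by $(\mathbb{E}\|U-\hat u(Z)\|^2)^{1/2}$, for any predictor $\hat u$ with values in the domain of $f$.*

An accurate treatment control therefore makes the factor $V$ small, as well as the information.

**Remark** (Comparison of the proofs). Both proofs use the Bayes identity and the fact that $f(U)$ ranges over an interval of length at most $2CR$. The earlier proof then

1. introduces an intermediate bridge $q_0(W,Z,x,a)$ and represents the inverse propensity through it;
2. bounds $|q^*-q_0|$ pointwise by a divergence between posteriors, which takes either Pinsker's inequality, or Hoeffding's lemma with the variational formula for relative entropy;
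3. averages, using Jensen's inequality for the absolute value and again for the square root;
4. identifies the averaged divergence with the conditional mutual information.

Displays (9) and (10) of Appendix A replace all four stages, including the proofs of the results quoted in the second. These two displays cost about as much as a short proof of Pinsker's inequality alone.

### 3.2 Error of the Outcome Bridge

Exchanging the proxies recovers the companion bound (Meng et al., 2025; Meng et al., 2026, Theorem 4). The proof is in Appendix B.

**Corollary 3** *Suppose also that $Z\perp\!\!\!\perp Y\mid U,X,A$ and $\mathbb{E}|Y|<\infty$. If $m(U,W)=\mathbb{E}[Y|U,W]$ is $C$-Lipschitz in $U$ and $\|U\|\le R$ almost surely, then $h(W,x,a)=\mathbb{E}[m(U,W)|W]$ satisfies*

$$\mathbb{E}\big|\,\mathbb{E}[h(W,x,a)|Z]-\mathbb{E}[Y|Z]\,\big|\le CR\sqrt{2I(U;Z|W,x,a)}. \tag{6}$$

### 3.3 Illustration with Binary Data

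Let $X$, $Y$ and $Z$ be constant, and let $U,W\in\{-1,1\}$. For $0<\varepsilon<1$, take

$$p(u)=\frac{3+u}{6},\qquad p(A=a|u)=\frac1{3+u},\qquad p(w|u,A)=\frac{1+\varepsilon uw}{2}.$$

The assumptions of Section 2.1 hold and $f(u)=3+u$, so $C=R=1$.

**Proposition 4** *In this model, $\min_q\Delta(q)\big/\sqrt{2I(U;W|Z,x,a)}\to1$ as $\varepsilon\to0$.*

The computation is in Appendix C. Thus the factor $\sqrt2$ in (4) cannot be lowered, even by changing the bridge. This parallels the optimality result of Ahlswede (2007) for Tao's inequality.

## 4 CONCLUSIONS

The treatment-bridge error is the conditional mean of a regression residual, and redrawing the outcome control from $Z$ removes that mean without changing the residual's law. This gives an elementary proof of the bound of Meng et al. (2026), with its optimal constant. It also shows that the conditional variance of the latent inverse propensity can take the place of $C^2R^2$.

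# Appendix

## A Proof of Theorem 1

Write $\Delta=\Delta(q^*)$ and $I=I(U;W|Z,x,a)$. We may assume $I<\infty$, so that $L$ exists. Put $g=q^*(Z,x,a)-f(U)$ and $V=\mathbb{E}[g^2]$. By (2), $\mathbb{E}[g|Z]=0$.

**Variance.** The values of $f(U)$ lie in an interval of length $2CR$. Let $c$ be its midpoint. Since the conditional mean minimizes squared error,

$$V\le\mathbb{E}[(c-f(U))^2]\le C^2R^2. \tag{7}$$

**Bayes' rule.** Since $A\perp\!\!\!\perp W\mid U,X$,

$$\mathbb{E}[f(U)|W]=\int f(u)\,\frac{p(A=a|u,x)\,p(du|W,x)}{p(A=a|W,x)}=\frac1{p(A=a|W,x)}. \tag{8}$$

Hence $\Delta=\mathbb{E}\big|\mathbb{E}[g|W]\big|$.

**Cauchy–Schwarz.** Let $s=s(W)\in\{-1,1\}$ be the sign of $\mathbb{E}[g|W]$, so that $\Delta=\mathbb{E}[sg]=\mathbb{E}_0[sgL]$. By the construction of $P_0$, we have $\mathbb{E}_0[g|W,Z]=\mathbb{E}[g|Z]=0$, so $\mathbb{E}_0[sg]=0$.

For $0\le t<1$, let $L_t=1-t+tL>0$. The pair $(U,Z)$ has the same law under $P_0$ and $P$, so $\mathbb{E}_0[g^2L_t]=(1-t)V+tV=V$. Therefore

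$$\Delta^2=\big(\mathbb{E}_0[sg(L-1)]\big)^2\le\mathbb{E}_0[g^2L_t]\;\mathbb{E}_0\!\left[\frac{(L-1)^2}{L_t}\right]=V\,\mathbb{E}_0\!\left[\frac{(L-1)^2}{L_t}\right]. \tag{9}$$

**Integration.** The derivative of $L\log L_t-L_t$ in $t$ is $(L-1)(L-L_t)/L_t$, and $L-L_t=(1-t)(L-1)$. Thus

$$\int_0^1(1-t)\frac{(L-1)^2}{L_t}\,dt=L\log L-L+1, \tag{10}$$

where both sides equal $1$ if $L=0$. Multiply (9) by $1-t$ and integrate over $t$. The integrand is nonnegative, so the integral and $\mathbb{E}_0$ may be exchanged. Since $\mathbb{E}_0[L]=1$,

$$\tfrac12\Delta^2\le V\,\mathbb{E}_0[L\log L-L+1]=VI. \tag{11}$$

With (7), this gives $\Delta\le CR\sqrt{2I}$. ∎

## B Proofs of the Corollaries

### B.1 Proof of Corollary 2

Bayes' rule gives $\mathbb{E}[f(U)]=1/p(A=a|x)<\infty$, so $q^*$ is well defined. The derivation of (8)–(11) needs only $V<\infty$, and (11) is (5). For the last assertion, use $f(\hat u(Z))$ in place of $c$ in (7):

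$$V\le\mathbb{E}[(f(\hat u(Z))-f(U))^2]\le C^2\,\mathbb{E}\|U-\hat u(Z)\|^2.\qquad∎$$

### B.2 Proof of Corollary 3

Given $(U,x,a)$, the variable $Z$ is independent of $W$, and it is also independent of $Y$. Hence

$$\mathbb{E}[m(U,W)|U,Z]=\mathbb{E}[m(U,W)|U]=\mathbb{E}[Y|U]=\mathbb{E}[Y|U,Z].$$

The left side of (6) is therefore $\mathbb{E}\big|\mathbb{E}[g|Z]\big|$, where now $g=h(W,x,a)-m(U,W)$. This $g$ is a function of $(U,W)$ with $\mathbb{E}[g|W]=0$. The midpoint argument in (7), applied at each value of $W$, gives $\mathbb{E}[g^2]\le C^2R^2$. The last two steps of Appendix A, with $W$ and $Z$ exchanged, now yield (6). ∎

## C Proof of Proposition 4

We have $p(u)\,p(A=a|u)=1/6$ for both values of $u$. So given $A=a$, the pair $(U,W)$ has probabilities $(1+\varepsilon uw)/4$. In particular, $W$ is uniform, and (8) gives $1/p(A=a|W)=3+\varepsilon W$.

Since $Z$ is constant, every bridge is a constant $q$, and

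$$\Delta(q)=\tfrac12|q-3-\varepsilon|+\tfrac12|q-3+\varepsilon|\ge\varepsilon,$$

with equality at $q=3$. Finally, $L=1+\varepsilon UW$, so

$$2I(U;W|Z,x,a)=(1+\varepsilon)\log(1+\varepsilon)+(1-\varepsilon)\log(1-\varepsilon)=\varepsilon^2+O(\varepsilon^4).$$

The ratio in the proposition therefore tends to $1$. ∎
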